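# A Short Proof that the Order-Preserving Submatrix Problem is NP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the problem of deciding whether a matrix has k rows that increase strictly along a common sequence of s columns. Ben-Dor, Chor, Karp and Yakhini proved this order-preserving submatrix (OPSM) problem NP-complete, using the hardness of the balanced complete bipartite subgraph problem. We prove the same theorem in a few lines, directly from Independent Set. The idea is to use only the numbers 1, …, s as entries, so that just one increasing sequence of length s is possible. The reduction keeps k unchanged and needs no auxiliary column, padding or counting argument. A separate short reduction shows that the problem remains NP-complete when every row is a permutation.

## 1. INTRODUCTION

A group of genes may rise and fall together over some experiments and be unrelated over the rest. Ben-Dor, Chor, Karp and Yakhini [2] introduced order-preserving submatrices to describe this behavior. They proved that finding one of a prescribed size is NP-complete, and went on to design a heuristic. Later work includes exact methods based on integer programming [7] and approximation algorithms for a deletion variant [4]. The proof in [2] is the only earlier proof of the theorem that we know.

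That proof starts from the problem of finding a complete bipartite subgraph with k vertices on each side. It takes the adjacency matrix of a bipartite graph and writes j for an edge in column j and −1 for a non-edge. An increasing row may still begin with a non-edge, so a column of −1 entries is appended, and the converse direction discards one column of the submatrix.

The combinatorial work lies in the starting problem, which already asks for a submatrix with two prescribed dimensions. Its hardness is stated in [3] and proved in [5]. The usual argument begins with Clique and forms the non-incidence graph of vertices and edges. It then counts the vertices spanned by a set of edges, and pads the graph to make the two sides of the desired subgraph equal.

Our proof removes this intermediate problem together with its counting and padding, and it also removes the appended column. We keep from [2] the idea of filling a column with its intended position and spoiling selected entries. The difference is that two columns compete for each position, and every position must be filled. Each position then expresses the familiar constraint of the vertex cover problem: one of the two endpoints of an edge must be deleted.

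## 2. GOAL OF THE PAPER

Let A be an n-by-m matrix. A set K of k rows and a sequence of columns c₁, …, c_s form a k-by-s *order-preserving submatrix* if

A(r, c₁) < A(r, c₂) < ⋯ < A(r, c_s) for every r ∈ K.

The columns may be taken in any order. The decision problem of [2], called OPSM, is the following.

**Instance:** A numerical matrix A and positive integers k and s.

**Question:** Does A have a k-by-s order-preserving submatrix?

Only comparisons between entries matter. As usual in a statement about NP, we take the entries to be finitely represented, say as rationals in binary.

Our goal is to prove Theorem 3.1 of [2] from the NP-completeness of Independent Set. This is Karp's Clique problem [6] in the complement graph; see also [3].

**Instance:** A simple graph H and a positive integer k.

**Question:** Is there a set K of k vertices such that every edge has an endpoint outside K?

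### 2.1 Organization

Section 3 contains the whole proof, followed by an example. Section 4 is a supplement on matrices without ties and is not needed for the main theorem. Section 5 records some consequences of the construction.

## 3. OPSM IS NP-COMPLETE

**THEOREM 3.1.** *OPSM is NP-complete.*

PROOF. A proposed choice of rows and columns is checked with k(s − 1) comparisons, so the problem is in NP. For hardness, let (H, k) be an instance of Independent Set with edges e₁, …, e_s. We may assume k, s ≥ 2, since the other instances are trivial.

*The reduction:* The matrix A has a row for each vertex, and a column (j, v) for each edge e_j and each endpoint v of e_j. Fill column (j, v) with the number j. Then change its entry in row v to another number in {1, …, s}, say (j mod s) + 1. The instance (A, k, s) is built in polynomial time.

Let K be any set of k rows. The only strictly increasing sequence of s numbers from {1, …, s} is 1, 2, …, s. Hence K is the row set of a k-by-s order-preserving submatrix if and only if, for each j, some column equals j throughout K. Since k ≥ 2 and only one entry per column was changed, such a column must have the form (j, v). Column (j, v) qualifies exactly when v ∉ K. The condition therefore says that every edge has an endpoint outside K, that is, K is independent. □

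Table 1 shows the matrix for a path on four vertices.

| vertex \ column | (1, a) | (1, b) | (2, b) | (2, c) | (3, c) | (3, d) |
|---|---|---|---|---|---|---|
| a | **2** | 1 | 2 | 2 | 3 | 3 |
| b | 1 | **2** | **3** | 2 | 3 | 3 |
| c | 1 | 1 | 2 | **3** | **1** | 3 |
| d | 1 | 1 | 2 | 2 | 3 | **1** |

**Table 1:** The matrix for e₁ = ab, e₂ = bc, e₃ = cd, with the changed entries in bold. The non-adjacent vertices a and c both read 1, 2, 3 in columns (1, b), (2, b), (3, d). The adjacent vertices b and c have no column in which both read 2.

## 4. MATRICES OF RANKS

Our reduction, like that of [2], puts equal entries in a row. The decision problem allows this, but the expression data in [2] are modeled by ranks, so that each row is a permutation. We now cover that case as well. The permutations below are those used by Bai, Fomin, Golovach, More and Wietheger [1, Theorem 1] for a clustering problem. We combine them with the standard edge count for Clique mentioned in Section 1.

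**THEOREM 4.1.** *OPSM is NP-complete even when every row of A is a permutation of {1, …, m}.*

PROOF. Membership in NP is as before. We reduce from Clique [6], which asks whether a simple graph on {1, …, N} has q pairwise adjacent vertices. We may assume 4 ≤ q ≤ N.

*The reduction:* There is a row for each edge e and a pair of columns for each vertex v. In this pair, row e holds (2v, 2v − 1) if v ∈ e, and (2v − 1, 2v) otherwise. Each row is thus a permutation of {1, …, 2N}. Put k = q(q − 1)/2 and s = 2N − q, and note that k > q.

Given a set K of k edges, call a vertex *split* if it belongs to some but not all of them. All rows agree on the order of two columns from different pairs. The rows in K disagree within the pair of v exactly when v is split. A set of columns therefore forms an order-preserving submatrix with K if and only if it omits a column from the pair of every split vertex. So the answer for (A, k, s) is yes if and only if some set of k edges has at most q split vertices.

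The edges of a q-clique form such a set. Conversely, let K be such a set. No vertex lies in all the edges of K, for then their k > q other endpoints would be distinct and split. Hence every endpoint is split. The q(q − 1)/2 edges of K thus span at most q vertices, so they form a q-clique. □

## 5. CONCLUDING REMARKS

The proof of Theorem 3.1 never uses the fact that an edge has two endpoints. For any list of vertex sets e₁, …, e_s, with k, s ≥ 2, it identifies the admissible sets of k rows as those that contain no e_j. The same proof can therefore start from Satisfiability. Given a CNF formula with k ≥ 2 variables, let the vertices be the 2k literals, and let the sets be the clauses and the k pairs {x, ¬x}. A set of k literals contains none of these sets exactly when it is the set of false literals of a satisfying assignment.

The instances produced in [2] have s = k + 1, and ours can be given this shape too. Repeat an edge in the list until s ≥ k + 1. Then add s − k − 1 isolated vertices and increase k by the same amount. Neither step changes the answer to Independent Set.

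Finally, the reduction of Section 3 preserves the solutions themselves. Every single row contains all of 1, …, s, so the nonempty row sets of order-preserving submatrices with s columns are exactly the nonempty independent sets of H. For each fixed ε > 0, it is NP-hard to approximate the largest independent set of an n-vertex graph within a factor n^(1−ε) [8]. The same bound follows for maximizing the number of rows of an order-preserving submatrix of an n-row matrix, when its number of columns s is prescribed in the input.
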